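# The Price of Eckart-Young Optimality for Tubal Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating the tubal SVD always gives a best low-rank approximation precisely when the underlying transform has orthogonal rows. We ask how much compression is lost by admitting only these transforms, even if the best one is chosen for each tensor. Suppose that a real transform of condition number at most $\kappa$, where $\kappa>1$, retains a fraction $\gamma$ of a tensor's energy at a given implicit rank. We show that some orthogonal transform retains an explicit fraction $f_\kappa(\gamma)$ at the same rank. This bound is sharp as the tube length $n$ grows, even if the rank may be enlarged by any factor $o(n)$. The smallest factor that always removes the loss is $(n+1)/2$. In contrast, a tensor of implicit rank $r$ under any real invertible transform is a sum of two tensors of implicit rank at most $r$ under two orthogonal transforms.

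## 1. Introduction

By the Eckart-Young theorem, the $r$ leading terms of the singular value decomposition (SVD) of a matrix $X$ solve
$$\min_{\operatorname{rank}(Y)\le r}\|X-Y\|_F .$$
Most tensor decompositions have no such property, and even the best rank-one approximation of a third-order tensor is NP-hard to compute [5].

The tubal framework [11, 9, 2] is an exception. An invertible matrix $M$ is applied along the third mode of a tensor, and the resulting frontal slices are treated as separate matrices. This defines the $\star_M$-product and a tensor SVD, the tSVDM. Storage is measured by the *implicit rank*, the sum of the ranks of these slices.

Truncations of the tSVDM are optimal when $M$ is a nonzero multiple of a unitary matrix [10]. Mor [15] proved that they are always optimal if and only if $M=DQ$, with $D$ real diagonal and $Q$ unitary. We call such matrices *Eckart-Young transforms*. Hoyos and Kileel [7] have since obtained a corresponding characterization over finite-dimensional $*$-algebras. In line with this theory, large-scale implementations [8] and methods that learn the transform [12, 16] use orthogonal matrices.

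These optimality results hold the transform fixed, and with it the notion of rank. Mor also compared different transforms, and showed that optimizing over real matrices $DQ$ compresses no better than optimizing over orthogonal matrices [15, Theorem 4.5]. That comparison leaves out every transform for which the Eckart-Young theorem fails, which leads to the question:

> *How much compression is given up by insisting on an Eckart-Young theorem?*

### 1.1. Contributions

We compare a real invertible $n\times n$ transform $M$ with the best Eckart-Young transform for the tensor at hand. Our guarantees are achieved by real orthogonal matrices, and our impossibility results cover complex Eckart-Young transforms too.

- **Equal storage.** We determine the worst-case loss, over all tensor sizes, for every condition number $\kappa>1$ and every level of retained energy (Theorem 3.1). For tensors that $M$ represents exactly, the worst relative error is $(\kappa-1)/(\kappa+1)$.
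- **Additional storage.** For fixed $\kappa>1$, multiplying the implicit rank by $o(n)$ does not reduce the worst-case loss as $n\to\infty$. The factor $(n+1)/2$ removes the loss. A factor $(1-\delta)(n+1)/2$ leaves an error bounded below independently of $n$ (Theorem 3.4).
- **Ill-conditioned transforms.** For representations with bounded cancellation, the worst ratio of retained energies is $\sqrt n$, up to a factor $O(\sqrt{\log n})$ (Theorem 3.6). We do not determine this order when both conditioning and cancellation are unrestricted.
- **Two transforms.** If two orthogonal transforms may be combined, the storage factor drops from $(n+1)/2$ to $2$ (Theorem 4.2).

The closest earlier result is [15, Theorem 4.5], which corresponds to $\kappa=1$ after row scaling. In other settings, Zeng [19] shows that orthogonal rank can exceed CP rank, and Ravishankar and Bresler [17] learn well-conditioned non-orthogonal sparsifying transforms.

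Several of our ingredients are classical. These are the replacement of a matrix by its polar factor [3], the angle form of the Kantorovich inequality [4], and net and volume arguments [18]. The first two already give the guarantee in Theorem 3.1 for exactly represented tensors, but not its sharpness. Theorem 4.2 is related to the theorem of Li and Poon [13] that every real square matrix is a linear combination of four orthogonal matrices.

## 2. Preliminaries and Notation

Throughout, $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $GL_n$, $O_n$ and $SO_n$ for the real invertible, orthogonal and special orthogonal matrices.

### 2.1. Linear Algebra

The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We put $\operatorname{cond}(M)=\|M\|_2\|M^{-1}\|_2$ and $|A|=(A^HA)^{1/2}$. The number of nonzero entries of $A$ is $\operatorname{nnz}(A)$. Angles between real arrays refer to the Frobenius inner product.

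We use the following known facts.

- **(F1)** We have $\|AB\|_*\le\|A\|_F\|B\|_F$, and $|\operatorname{Tr}(QB)|\le\|B\|_*$ for unitary $Q$. The map $B\mapsto\operatorname{Tr}B^{1/2}$ is concave on positive semidefinite matrices. A real square matrix of spectral norm at most $1$ is a convex combination of orthogonal matrices.
- **(F2)** For square matrices, $\||A|-|B|\|_F\le\sqrt2\,\|A-B\|_F$ [1].
- **(F3)** Let $B$ be real symmetric with eigenvalues $\mu_1\le\dots\le\mu_n$. The spectra of the matrices $B+zz^T$, $z\in\mathbb R^n$, are exactly the sequences $\nu$ with $\mu_1\le\nu_1\le\mu_2\le\dots\le\mu_n\le\nu_n$ [6, Section 4.3].
- **(F4)** If $U$ is Haar distributed on $SO_n$ and $F$ is $1$-Lipschitz in the Frobenius norm, then $\Pr\{F(U)\ge\mathbb EF+t\}\le e^{-(n-2)t^2/24}$ for $t>0$ [14, Theorem 5.17].

### 2.2. Tensors and the Tubal Tensor Framework

For $\mathcal X\in\mathbb R^{m\times p\times n}$, the tensor $\mathcal X\times_3M$ is obtained by multiplying every tube $\mathcal X_{i,j,:}$ by $M$. Thus $(\mathcal X\times_3A)\times_3B=\mathcal X\times_3(BA)$.

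The **multirank** of $\mathcal X$ under $M$ lists the ranks of the frontal slices of $\mathcal X\times_3M$. Their maximum is the **t-rank** and their sum is the **implicit rank**. We denote by $V_r(M)$ the real tensors of implicit rank at most $r$, where $r$ need not be an integer. This set is closed, is invariant under real scalars, and does not change when the rows of $M$ are rescaled or permuted.

**Theorem 2.1** ([15, Theorem 3.3]). *Let $M\in\mathbb C^{n\times n}$ be invertible, with $\overline M=PM$ for a permutation matrix $P$. Truncation of the tSVDM is optimal for all real tensors, and all multiranks that agree on conjugate rows, if and only if $M=DQ$ with $D$ real diagonal and $Q$ unitary.*

Let $\mathfrak E_n$ be the set of these transforms. Normalizing the rows of $M\in\mathfrak E_n$ gives a unitary member of $\mathfrak E_n$ with the same sets $V_r$.

**Definition 2.2.** The **retained energy** of $\mathcal X\neq0$ is
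$$\gamma_r(\mathcal X;M)=1-\min_{\mathcal Y\in V_r(M)}\frac{\|\mathcal X-\mathcal Y\|_F^2}{\|\mathcal X\|_F^2},\qquad \gamma_r^{\rm EY}(\mathcal X)=\sup_{M\in\mathfrak E_n}\gamma_r(\mathcal X;M).$$

Equivalently, $\gamma_r(\mathcal X;M)$ is the maximum of $\cos^2\angle(\mathcal X,\mathcal Y)$ over nonzero $\mathcal Y\in V_r(M)$, and is $0$ if there are none.

**Lemma 2.3.**

(a) *If $Q$ is unitary, then $\gamma_r(\mathcal X;Q)\|\mathcal X\|_F^2$ is at most the sum of the $\lfloor r\rfloor$ largest squared singular values among all slices of $\mathcal X\times_3Q$. Equality holds for real $Q$. In particular, $\gamma_s(\mathcal X;W)\ge\frac{s}{s'}\gamma_{s'}(\mathcal X;W)$ for $W\in O_n$ and integers $1\le s\le s'$.*

(b) *Let $\widehat{\mathcal Y}$ be a real tensor whose slices have ranks $r_1,\dots,r_n$. For $W\in O_n$ and $S\in\mathbb R^{n\times n}$, the implicit rank of $\widehat{\mathcal Y}\times_3(W^TS)$ under $W$ is at most $\sum_kr_k\operatorname{nnz}(S_{:,k})$.*

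*Proof.* Part (a) follows from unitary invariance and the matrix Eckart-Young theorem in each slice; see also [15, Theorem 4.3]. In (b), the $j$-th transformed slice is $\sum_kS_{jk}\widehat{\mathcal Y}_{:,:,k}$, and rank is subadditive. ∎

For an $n\times q$ matrix $A$, let $\mathcal D(A)$ be the $q\times q\times n$ tensor whose $j$-th frontal slice is $\operatorname{diag}(A_{j,:})$. The map $\mathcal D$ is a linear isometry, and
$$\mathcal D(A)\times_3M=\mathcal D(MA).\tag{1}$$
The singular values of the transformed slices are therefore the moduli of the entries of $MA$, and the implicit rank is $\operatorname{nnz}(MA)$.

## 3. Results

For $\kappa>1$, put $\varepsilon_\kappa=\frac{\kappa-1}{\kappa+1}$ and
$$
f_\kappa(\gamma)=
\begin{cases}
\dfrac{\gamma}{\gamma+\kappa^2(1-\gamma)}, & 0\le\gamma\le\dfrac{\kappa}{\kappa+1},\\[3mm]
\left(\dfrac{2\sqrt{\kappa\gamma}-(\kappa-1)\sqrt{1-\gamma}}{\kappa+1}\right)^2, & \dfrac{\kappa}{\kappa+1}\le\gamma\le1 .
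\end{cases}
$$
Note that $f_\kappa(1)=1-\varepsilon_\kappa^2$, and that $f_\kappa(\gamma)\sim\gamma/\kappa^2$ as $\gamma\to0$. Our main result is the following.

**Theorem 3.1.** *Let $\kappa>1$.*

(a) *Let $M\in GL_n$ have $\operatorname{cond}(M)\le\kappa$. For every nonzero $\mathcal X\in\mathbb R^{m\times p\times n}$ and every integer $r\ge1$, there is $W\in O_n$ with*
$$\gamma_r(\mathcal X;W)\ge f_\kappa\big(\gamma_r(\mathcal X;M)\big).$$

(b) *Let $\gamma\in(0,1]$, and let $L_n\ge1$ satisfy $L_n/n\to0$. There are $M_n\in GL_n$ with $\operatorname{cond}(M_n)\le\kappa$, and $\mathcal X_n\in\mathbb R^{n\times n\times n}$, such that*
$$\gamma_n(\mathcal X_n;M_n)\to\gamma\qquad\text{and}\qquad\gamma^{\rm EY}_{nL_n}(\mathcal X_n)\to f_\kappa(\gamma).$$
*If $\gamma=1$, one can take $\mathcal X_n\in V_n(M_n)$.*

Part (a) may be applied after any rescaling of the rows of $M$.

We work with angles. For $t\in[0,\pi/2]$ let $g(t)=\arctan(\kappa\tan t)$, with $g(\pi/2)=\pi/2$. Then
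$$(\kappa\cos g(t),\ \sin g(t))=s(t)(\cos t,\ \sin t),\tag{2}$$
where $s(t)$ decreases continuously from $\kappa$ to $1$.

We have $\tan(g(t)-t)=(\kappa-1)/(\cot t+\kappa\tan t)$. Hence $g(t)-t$ increases up to $\theta_0=\arctan\kappa^{-1/2}$, where it equals $\arcsin\varepsilon_\kappa$, and then decreases. Define
$$
\Phi(\theta)=\theta+\max_{\theta\le t\le\pi/2}\big(g(t)-t\big)=
\begin{cases}\theta+\arcsin\varepsilon_\kappa,&\theta\le\theta_0,\\ g(\theta),&\theta\ge\theta_0.\end{cases}
$$
Substitution gives $f_\kappa(\cos^2\theta)=\cos^2\Phi(\theta)$. Both $\Phi$ and $f_\kappa$ are continuous and strictly increasing.

For part (a) we need a technical lemma.

**Lemma 3.2.** *Let $x,y$ be unit vectors with nonnegative entries, and let $z_i=\sigma_iy_i$ with $1\le\sigma_i\le\kappa$. Then $\angle(x,y)\le\Phi(\angle(x,z))$.*

*Proof.* See Section 6.1. ∎

*Proof of Theorem 3.1(a).* After scaling $M$, write $M^{-1}=U\operatorname{diag}(\sigma)V^T$ with $U,V\in O_n$ and $1\le\sigma_i\le\kappa$. Assume $\|\mathcal X\|_F=1$. Choose a nonzero $\mathcal Y\in V_r(M)$ with $\cos\angle(\mathcal X,\mathcal Y)=\gamma_r(\mathcal X;M)^{1/2}$, scaled so that $\widehat{\mathcal Y}=\mathcal Y\times_3M$ has norm $1$.

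Let $X_i$ and $Y_i$ be the frontal slices of $\mathcal X\times_3U^T$ and $\widehat{\mathcal Y}\times_3V^T$. Put $y_i=\|Y_i\|_F$. By the Cauchy-Schwarz inequality we can write
$$\langle X_i,Y_i\rangle=\xi_ix_iy_i,\qquad \xi_i\in\{\pm1\},\quad 0\le x_i\le\|X_i\|_F .$$
Append a coordinate with $y_0=0$, $\sigma_0=1$, and $x_0\ge0$ chosen so that $x$ is a unit vector. With $z_i=\sigma_iy_i$,
$$\|\mathcal Y\|_F=\|z\|,\qquad\langle\mathcal X,\mathcal Y\rangle=\sum_{i=1}^n\sigma_i\langle X_i,Y_i\rangle\le\langle x,z\rangle .$$
Hence $\angle(x,z)\le\angle(\mathcal X,\mathcal Y)$.

Define $W^T=U\operatorname{diag}(\xi)V^T$ and $\mathcal Y'=\widehat{\mathcal Y}\times_3W^T$. Then $\mathcal Y'$ has norm $1$, and its multirank under $W$ is that of $\mathcal Y$ under $M$. Moreover, $\langle\mathcal X,\mathcal Y'\rangle=\langle x,y\rangle$. Lemma 3.2 gives $\angle(\mathcal X,\mathcal Y')\le\Phi(\angle(\mathcal X,\mathcal Y))$, as required. ∎

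For part (b) we must rule out all Eckart-Young transforms at once, including those unrelated to $M_n$. The next lemma does this. For $\beta\in(0,1]$, put $\omega(\beta)=18\sqrt{\beta\log(e/\beta)}$.

**Lemma 3.3.** *Let $n\ge3$, $1\le R\le n^2$ and $0\neq\lambda\in[0,1]^n$. There is a real symmetric matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$ such that*
$$\gamma_R^{\rm EY}(\mathcal D(A))\le\frac{\big(\operatorname{Tr}A+n\,\omega(R/n^2)\big)^2}{n\|A\|_F^2}.$$

*Proof.* See Section 6.2. ∎

Without the term $n\omega$, the right side is $\cos^2\angle(A,I)$. The identity transform already retains this much at implicit rank $n$.

*Proof of Theorem 3.1(b).* Let $\theta=\arccos\sqrt\gamma$, $t=\max(\theta,\theta_0)$ and $\alpha=\cos^2g(t)\in(0,1)$. Choose $a,b\in[0,1]$ so that $(a\sqrt\alpha,\,b\sqrt{1-\alpha})$ is a positive multiple of $(\cos(t-\theta),\,\sin(t-\theta))$.

For large $n$, apply Lemma 3.3 with $R=nL_n$, taking $\lceil\alpha n\rceil$ eigenvalues equal to $a$ and the rest equal to $b$. This gives $A_n=a\Pi_n+b(I-\Pi_n)$, where $\Pi_n$ is an orthogonal projection of rank $\lceil\alpha n\rceil$. Set
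$$C_n=\kappa\Pi_n+(I-\Pi_n),\qquad M_n=C_n^{-1},\qquad\mathcal X_n=\mathcal D(A_n).$$

Consider the plane with orthonormal basis $\Pi_n/\|\Pi_n\|_F$ and $(I-\Pi_n)/\|I-\Pi_n\|_F$. By (2), the polar angles of $I$, $C_n$ and $A_n$ in this plane tend to $g(t)$, $t$ and $t-\theta$. Therefore
$$\angle(A_n,C_n)\to\theta,\qquad\angle(A_n,I)\to\theta+g(t)-t=\Phi(\theta).$$

By (1), $\mathcal D(C_n)\in V_n(M_n)$, so $\liminf\gamma_n(\mathcal X_n;M_n)\ge\gamma$. Since $\omega(L_n/n)\to0$ and $\|A_n\|_F^2/n$ has a positive limit, Lemma 3.3 gives $\limsup\gamma^{\rm EY}_{nL_n}(\mathcal X_n)\le f_\kappa(\gamma)$. By part (a),
$$f_\kappa(\gamma_n(\mathcal X_n;M_n))\le\gamma^{\rm EY}_{nL_n}(\mathcal X_n).$$
Both limits follow, because $f_\kappa$ is continuous and strictly increasing.

If $\gamma=1$, then $\theta=0$ and (2) gives $a=\kappa b$. So $A_n$ is a multiple of $C_n$. ∎

The same sharp bound holds for t-rank. Indeed, the proof of (a) preserves the multirank, and $\mathcal D(C_n)$ has t-rank $1$ under $M_n$. Also, t-rank at most $L_n$ implies implicit rank at most $nL_n$.

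Next we ask how much extra storage removes the loss. Define
$$E_n(\kappa,L)=\sup\sqrt{1-\gamma^{\rm EY}_{Lr}(\mathcal Y)},$$
where the supremum runs over integers $m,p,r\ge1$, matrices $M\in GL_n$ with $\operatorname{cond}(M)\le\kappa$, and nonzero $\mathcal Y\in V_r(M)$. This is the worst relative error of the best Eckart-Young transform, given $L$ times a rank at which $M$ is exact.

**Theorem 3.4.** *Let $n\ge2$ and $\kappa>1$.*

(a) *For every $M\in GL_n$, each $\mathcal Y\in V_r(M)$ has implicit rank at most $(n+1)r/2$ under some $W\in O_n$. Thus $E_n(\kappa,L)=0$ for $L\ge(n+1)/2$.*

(b) *For integers $1\le L\le(n+1)/2$,*
$$E_n(\kappa,L)^2\le\min\Big\{\varepsilon_\kappa^2\,\frac{n-L}{n-1},\ 1-\frac{2L}{n+1}\Big\}.$$

(c) *There is an absolute constant $c>0$ such that, for all $\delta\in(0,1)$,*
$$E_n\Big(\kappa,(1-\delta)\frac{n+1}2\Big)\ge(c\,\varepsilon_\kappa)^{1/\delta}.$$

*Proof.* (a) Order the rows of $M$ so that the multirank of $\mathcal Y$ satisfies $r_1\ge\dots\ge r_n$. Take a QR factorization $M^{-1}=W^TS$. Column $k$ of $S$ has at most $k$ nonzero entries. By Lemma 2.3(b) and Chebyshev's sum inequality, the implicit rank under $W$ is at most
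$$\sum_kkr_k\le\frac{n+1}2\sum_kr_k.$$

(b) The second bound follows from (a) and Lemma 2.3(a). For the first, take $W$ from Theorem 3.1(a) with $\mathcal X=\mathcal Y$. By Lemma 2.3(b), the slices of $\mathcal Y\times_3W$ have at most $nr$ nonzero singular values in total. Pad this list with zeros to length $nr$. The smallest $(n-1)r$ values carry at most a fraction $\varepsilon_\kappa^2$ of the energy. So the smallest $(n-L)r$ carry at most $\varepsilon_\kappa^2(n-L)/(n-1)$.

(c) See Section 6.3. ∎

Thus the factor $(n+1)/2$ is optimal for every $n$, however close $\kappa$ is to $1$. We can also identify both extreme regimes exactly.

**Corollary 3.5.** *Fix $\kappa>1$ and let $L_n\ge1$. Then*
$$E_n(\kappa,L_n)\to\varepsilon_\kappa\iff \frac{L_n}n\to0,\qquad\qquad E_n(\kappa,L_n)\to0\iff\liminf\frac{L_n}n\ge\frac12 .$$

*Proof.* The function $E_n$ is nonincreasing in $L$. The first equivalence follows from Theorem 3.1(b) with $\gamma=1$ and the first bound in Theorem 3.4(b). The second follows from Theorem 3.4(c) and the second bound in Theorem 3.4(b). ∎

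Finally, we drop the bound on the condition number. Let $\widehat{\mathcal Y}=\mathcal Y\times_3M$. Then $\mathcal Y=\sum_k\mathcal Y^{(k)}$, where $\mathcal Y^{(k)}=\widehat{\mathcal Y}\times_3(M^{-1}e_ke_k^T)$ is the contribution of the $k$-th slice. For $K\ge1$, call $\mathcal Y$ **$K$-stable** under $M$ if
$$\sum_k\|\mathcal Y^{(k)}\|_F^2\le K^2\|\mathcal Y\|_F^2 .$$
This limits the cancellation between slices, and is unaffected by row scaling of $M$.

**Theorem 3.6.** *Let $n\ge3$ and $L\in[n]$.*

(a) *Let $M\in GL_n$, let $r\ge1$ be an integer, and let $0\ne\mathcal Y\in V_r(M)$ be $K$-stable. For every $\mathcal X\neq0$,*
$$\gamma^{\rm EY}_{Lr}(\mathcal X)\ge\frac1{4K}\sqrt{\frac Ln}\,\cos^2\angle(\mathcal X,\mathcal Y).$$

(b) *There are $M\in GL_n$ and a nonzero $1$-stable $\mathcal Y\in V_n(M)$ with*
$$\gamma^{\rm EY}_{Ln}(\mathcal Y)\le324\sqrt{\frac Ln\log\frac{en}L}.$$

*Proof.* (a) Assume $\|\mathcal X\|_F=\|\mathcal Y\|_F=1$. Scale the rows of $M$ so that $C=M^{-1}$ has unit columns. Then $\|C\|_F^2=n$ and $\|\widehat{\mathcal Y}\|_F\le K$. Put
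$$\gamma=\gamma^{\rm EY}_{Lr}(\mathcal X),\qquad q=K\sqrt{n/L}\ge1,\qquad\tau=\sqrt q/K.$$
Split the SVD $C=U\Sigma V^T$ as $C_1+C_2$, where $C_1$ contains the singular values exceeding $\tau$. The rank $d$ of $C_1$ is at most $n/\tau^2=qL$.

The tensor $\widehat{\mathcal Y}\times_3C_1$ is an orthogonal projection of $\mathcal Y$, so its norm is at most $1$. It lies in $V_{dr}(U^T)$ by Lemma 2.3(b). Lemma 2.3(a) gives $\gamma_{dr}(\mathcal X;U^T)\le q\gamma$. Hence
$$|\langle\mathcal X,\widehat{\mathcal Y}\times_3C_1\rangle|\le\sqrt{q\gamma}.$$

By (F1), $C_2/\tau$ is a convex combination of orthogonal matrices $W^T$. Each $\widehat{\mathcal Y}\times_3W^T$ lies in $V_r(W)$ and has norm at most $K$. Hence
$$|\langle\mathcal X,\widehat{\mathcal Y}\times_3C_2\rangle|\le\tau K\sqrt\gamma=\sqrt{q\gamma}.$$
Adding the two estimates gives $\langle\mathcal X,\mathcal Y\rangle^2\le4q\gamma$.

(b) The claimed bound is $18w$, where $w=\omega(L/n)$, so we may assume $w<1$. Let $d=\lceil wn\rceil$. Since $wn\ge1$, we have $wn\le d\le2wn$.

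Apply Lemma 3.3 with $R=Ln$, taking $d$ eigenvalues equal to $1$ and the rest equal to $w$. Set $M=A^{-1}$ and $\mathcal Y=\mathcal D(A)$. The tensors $\mathcal Y^{(k)}$ have disjoint supports, so $\mathcal Y$ is $1$-stable. As $\operatorname{Tr}A\le2d$ and $\|A\|_F^2\ge d$, the lemma gives $\gamma^{\rm EY}_{Ln}(\mathcal Y)\le9d/n\le18w$. ∎

With no assumption on conditioning or stability, Theorem 3.4(a) and Lemma 2.3(a) still give $\gamma_r(\mathcal X;M)\le\frac{n+1}2\gamma_r^{\rm EY}(\mathcal X)$ for integers $r\ge1$. The worst ratio in this generality thus lies between a constant multiple of $\sqrt{n/\log n}$ and $(n+1)/2$. We leave its order open.

## 4. Practical Implications

By [15, Theorem 4.5], a method that learns a real transform for compression gains nothing from diagonal scalings. The first observation is that every other real transform offers a gain on some tensor.

**Proposition 4.1.** *Let $M\in GL_n$. The inequality $\gamma_r(\mathcal X;M)\le\gamma_r^{\rm EY}(\mathcal X)$ holds for all $\mathcal X\ne0$ and all $r$ if and only if $M\in\mathfrak E_n$.*

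*Proof.* Sufficiency is immediate. If $M\notin\mathfrak E_n$, then $(MM^T)^{-1}$ is not diagonal, so $M^{-1}$ has two non-orthogonal columns. Let $A\in\mathbb R^{n\times2}$ consist of them. Then $\mathcal D(A)\in V_2(M)$.

For unitary $Q$, the columns of $QA$ are independent and non-orthogonal, so $\operatorname{nnz}(QA)\ge3$. The energy outside the two largest entries of $QA$ is thus a positive continuous function on the compact unitary group. By Lemma 2.3(a), $\gamma_2^{\rm EY}(\mathcal D(A))<1$. ∎

The factor $(n+1)/2$ in Theorem 3.4 comes from using a single transform. Two orthogonal transforms can reproduce any real tubal representation with constant overhead.

**Theorem 4.2.** *Let $M\in GL_n$. For each of the following statements there are $W_1,W_2\in O_n$, depending only on $M$, for which it holds for all $m,p,r$.*

(a) *Every $\mathcal Y\in V_r(M)$ is a sum $\mathcal Y_1+\mathcal Y_2$ with $\mathcal Y_i\in V_r(W_i)$.*

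(b) *Every $\mathcal Y\in V_r(M)$ is a sum $\mathcal Y_1+\mathcal Y_2$ with $\mathcal Y_i\in V_{2r}(W_i)$ and $\|\mathcal Y_i\|_F\le\frac12\operatorname{cond}(M)\|\mathcal Y\|_F$.*

*Proof.* See Section 6.4. ∎

The summands constructed in (a) may be much larger than $\mathcal Y$. Part (b) controls their size at twice the rank.

Part (a) rests on an identity
$$M^{-1}=(D_1W_1)^{-1}+(D_2W_2)^{-1}\tag{3}$$
with real diagonal $D_1,D_2$. Here the non-uniform scalings admitted by Theorem 2.1 are essential. With scalar $D_i$, the right side has only $n^2-n+2$ parameters, so (3) would fail for almost every $M$ when $n\ge3$.

## 5. Numerical Illustrations

The table evaluates $f_\kappa(\gamma)$, the fraction of energy that Eckart-Young transforms can guarantee when a real transform of condition number $\kappa$ retains $\gamma$.

| | $\gamma=0.5$ | $\gamma=0.9$ | $\gamma=0.99$ | $\gamma=1$ |
|---|---|---|---|---|
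| $\kappa=1.5$ | 0.308 | 0.750 | 0.912 | 0.960 |
| $\kappa=2$ | 0.200 | 0.623 | 0.819 | 0.889 |
| $\kappa=10$ | 0.010 | 0.083 | 0.240 | 0.331 |

These values are approached as $n\to\infty$, but the loss is already visible for $n=2$. Let $A\in\mathbb R^{2\times2}$ have unit columns $a_1,a_2$ at angle $\pi/4$. The transform $A^{-1}$ has condition number $\kappa=1+\sqrt2$ and represents $\mathcal D(A)$ exactly at implicit rank $2$.

For unitary $Q$, the energy carried by two entries of $QA$ is:

- exactly $1$, if they share a column;
- at most $\|A\|_2^2=1+1/\sqrt2$, if they share a row, with equality for a suitable real $Q$;
- at most $1+\|a_1a_1^T-a_2a_2^T\|_2=1+1/\sqrt2$ otherwise.

Hence $\gamma_2^{\rm EY}(\mathcal D(A))=(2+\sqrt2)/4\approx0.854$, close to the general guarantee $f_\kappa(1)\approx0.828$.

## 6. Additional Proofs

### 6.1. Proof of Lemma 3.2

Write $\theta=\angle(x,z)$ and $s=\|z\|\in[1,\kappa]$. Choose $t$ with $s(t)=s$, where $s(\cdot)$ is defined by (2).

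Suppose first that $t\le\theta$, so that $s\ge s(\theta)$. By nonnegativity and (2),
$$\langle x,y\rangle\ge\frac{\langle x,z\rangle}\kappa=\frac{s\cos\theta}\kappa\ge\frac{s(\theta)\cos\theta}{\kappa}=\cos g(\theta).$$
Thus $\angle(x,y)\le g(\theta)\le\Phi(\theta)$.

Now suppose that $t>\theta$. Expanding $\sum_i(\sigma_i-1)(\kappa-\sigma_i)y_i^2\ge0$ gives
$$\cos\angle(y,z)\ge\frac{s^2+\kappa}{(\kappa+1)s},$$
with equality when every $\sigma_i$ is $1$ or $\kappa$. Apply the equality case to the vector $(\cos g(t),\sin g(t))$ with multipliers $(\kappa,1)$. By (2), this shows that the right side equals $\cos(g(t)-t)$. The triangle inequality for angles now yields
$$\angle(x,y)\le\theta+\angle(y,z)\le\theta+g(t)-t\le\Phi(\theta).\qquad∎$$

### 6.2. Proof of Lemma 3.3

Since $\omega$ is increasing, we may assume that $R$ is an integer. Put $\beta=R/n^2$, $\Lambda=\operatorname{diag}(\lambda)$ and $A=U\Lambda U^T$, with $U$ Haar distributed on $SO_n$. Let $\mathscr S$ be the set of complex $n\times n$ matrices with Frobenius norm $1$ and at most $R$ nonzero entries.

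*Eliminating the transform.* For unitary $Q$, the Euclidean norm of the $R$ largest entries of $QA$ is $\max_{S\in\mathscr S}|\operatorname{Tr}(S^HQA)|$. By (F1),
$$|\operatorname{Tr}(S^HQA)|\le\|AS^H\|_*=\|\Lambda U^TS^H\|_*=:F_S(U),$$
which does not depend on $Q$. By (1) and Lemma 2.3(a),
$$\gamma^{\rm EY}_R(\mathcal D(A))\,\|A\|_F^2\le\max_{S\in\mathscr S}F_S(U)^2.\tag{4}$$

*A fixed $S$.* The matrix $\mathbb E[U^TS^HSU]$ has trace $1$ and commutes with $SO_n$. As $n\ge3$, it equals $I/n$. By (F1) and Jensen's inequality,
$$\mathbb EF_S(U)=\mathbb E\operatorname{Tr}\big(\Lambda U^TS^HSU\Lambda\big)^{1/2}\le\frac{\operatorname{Tr}\Lambda}{\sqrt n}.$$
Since $\|\Lambda\|_2\le1$, (F1) also gives
$$|F_S(U)-F_S(U')|\le\|U-U'\|_F,\qquad|F_S(U)-F_{S'}(U)|\le\sqrt n\,\|S-S'\|_F.\tag{5}$$
Let $t=17\sqrt{n\beta\log(e/\beta)}$. By (F4) and $n-2\ge n/3$,
$$\Pr\Big\{F_S(U)\ge\frac{\operatorname{Tr}\Lambda}{\sqrt n}+t\Big\}\le e^{-nt^2/72}\le(e/\beta)^{-4R}.$$

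*All $S$ at once.* There are $\binom{n^2}R\le(e/\beta)^R$ supports of size $R$. The unit sphere of $\mathbb C^R$ has a $\sqrt\beta$-net with at most $(3/\sqrt\beta)^{2R}$ points. So $\mathscr S$ has a $\sqrt\beta$-net of size at most $(9e/\beta^2)^R<(e/\beta)^{4R}$.

By the union bound, some $U$ satisfies $F_S(U)<\operatorname{Tr}\Lambda/\sqrt n+t$ on the whole net. For this $U$, (5) gives
$$\max_{S\in\mathscr S}F_S(U)\le\frac{\operatorname{Tr}\Lambda}{\sqrt n}+t+\sqrt{n\beta}\le\frac{\operatorname{Tr}A+n\,\omega(\beta)}{\sqrt n}.$$
Together with (4), this proves the lemma. ∎

### 6.3. Proof of Theorem 3.4(c)

Let $N=n(n+1)/2$, the dimension of the space $\mathrm{Sym}_n$ of real symmetric matrices. Put $L=(1-\delta)(n+1)/2$ and $R=\lfloor Ln\rfloor\le(1-\delta)N$. We will choose $c\le1$, so we may assume $E_n(\kappa,L)<1$. Fix $\eta$ with $E_n(\kappa,L)<\eta\le1$, and consider
$$\mathscr C=\{C\in\mathrm{Sym}_n:\|C-I\|_2\le\varepsilon_\kappa\}.$$
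Every $C\in\mathscr C$ is positive definite, with $\operatorname{cond}(C)\le\kappa$ and $\|C\|_F\le2\sqrt n$. We cover $\mathscr C$ by small balls and compare volumes.

*Sparse approximation.* Let $C\in\mathscr C$. Since $\mathcal D(C)\in V_n(C^{-1})$, there are a unitary $Q\in\mathfrak E_n$ and $\mathcal Z\in V_R(Q)$ with $\|\mathcal D(C)-\mathcal Z\|_F\le2\eta\sqrt n$.

Write $\overline Q=PQ$, and let $(\rho_j)$ be the multirank of $\mathcal Z$ under $Q$. As $\mathcal Z$ is real, conjugate rows have equal $\rho_j$. Form $S$ by keeping the $\rho_j$ entries of largest modulus in row $j$ of $QC$, using the same positions in conjugate rows. By the matrix Eckart-Young theorem in each slice,
$$\|QC-S\|_F\le2\eta\sqrt n .$$
Moreover, $\|S\|_F\le2\sqrt n$, $\operatorname{nnz}(S)\le R$ and $\overline S=PS$.

*Covering.* There are at most $n!\,2^{n^2}\le16^N$ choices of $P$ and of the support of $S$. For each choice, the matrices supported there and satisfying $\overline S=PS$ form a real vector space of dimension at most $R$. Its ball of radius $2\sqrt n$ has a $2\eta\sqrt n$-net with at most $(3/\eta)^R$ points.

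Some net point $S_0$ therefore satisfies $\|QC-S_0\|_F\le4\eta\sqrt n$. The relation $\overline{S_0}=PS_0$ makes $S_0^HS_0$ real, so $|S_0|\in\mathrm{Sym}_n$. Since $|QC|=C$, (F2) gives $\|C-|S_0|\|_F\le6\eta\sqrt n$. If $v$ is the volume of the Frobenius unit ball of $\mathrm{Sym}_n$, it follows that
$$\operatorname{vol}(\mathscr C)\le16^N(3/\eta)^R(6\eta\sqrt n)^Nv\le\big(288\,\eta^\delta\sqrt n\big)^Nv.\tag{6}$$

*Volume.* Let $G$ be a standard Gaussian vector in $(\mathrm{Sym}_n,\|\cdot\|_F)$, and let $\Theta=G/\|G\|_F$. We have $\mathbb E\|G\|_2=O(\sqrt n)$ [18, Section 4.4], while $\mathbb E\|G\|_F$ is of order $n$. As $\Theta$ and $\|G\|_F$ are independent, $\mathbb E\|\Theta\|_2\le c_1/\sqrt n$ for an absolute constant $c_1\ge1$. Polar coordinates and Jensen's inequality give
$$\operatorname{vol}(\mathscr C)=\varepsilon_\kappa^N\,v\,\mathbb E\|\Theta\|_2^{-N}\ge\big(\varepsilon_\kappa\sqrt n/c_1\big)^Nv .$$
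Comparing with (6), we obtain $\eta^\delta\ge\varepsilon_\kappa/(288c_1)$. Letting $\eta$ decrease to $E_n(\kappa,L)$ proves the claim with $c=1/(288c_1)$. ∎

### 6.4. Proof of Theorem 4.2

Write $C=M^{-1}$ and $\widehat{\mathcal Y}=\mathcal Y\times_3M$.

(a) It suffices to prove (3), since then $\mathcal Y_i=\widehat{\mathcal Y}\times_3(D_iW_i)^{-1}$ are the required summands. Equivalently, we must write $C$ as a sum of two invertible matrices, each with orthogonal columns.

Let $G=C^TC$. For $W\in O_n$ and $t\in\mathbb R$, put $T=W^TC$ and
$$H_{ij}(W,t)=T_{ji}+t^{j-i}T_{ij}+t^jG_{ij},\qquad i<j.$$
Let $C=W_0T_0$ be a QR factorization. Then $H(W_0,0)=0$.

Use the local coordinates $W=W_0\exp(-Z)$, with $Z$ skew-symmetric. The derivative of $H(\cdot,0)$ at $Z=0$ sends $Z$ to the strictly lower triangular part of $ZT_0$. If this part vanishes, then $Z=(ZT_0)T_0^{-1}$ is upper triangular, and hence zero. The derivative is therefore an isomorphism between spaces of dimension $n(n-1)/2$.

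By the implicit function theorem, there are $0<t<\min(1,1/\|C\|_2)$ and $W\in O_n$ with $H(W,t)=0$. Let $\Delta=\operatorname{diag}(t^{-1},\dots,t^{-n})$. For $i<j$,
$$\big[(T+\Delta)^T(T+\Delta)\big]_{ij}=G_{ij}+t^{-i}T_{ij}+t^{-j}T_{ji}=t^{-j}H_{ij}(W,t)=0 .$$
So $T+\Delta$ has orthogonal columns. It is invertible because $\|\Delta^{-1}\|_2\|T\|_2<1$. The required decomposition is $C=W(T+\Delta)-W\Delta$.

(b) We first make the singular values of $C$ equal in pairs by a rank-one change. Let $u=Ce_1/\|Ce_1\|$ and $B=C^T(I-uu^T)C$, with eigenvalues $\mu_1\le\dots\le\mu_n$. Since $C^TC=B+(C^Tu)(C^Tu)^T$, (F3) gives
$$\mu_2\ge\|C^{-1}\|_2^{-2},\qquad\mu_n\le\|C\|_2^2 .$$
Again by (F3), there is $z\in\mathbb R^n$ such that $B+zz^T$ has eigenvalues $\mu_2,\mu_2,\mu_4,\mu_4,\dots$, followed by a single $\mu_n$ if $n$ is odd. Put
$$C'=(I-uu^T)C+uz^T .$$
Then $C'^TC'=B+zz^T$, so $C'$ is invertible and $\operatorname{cond}(C')\le\operatorname{cond}(M)$.

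Also $C'=C(I+e_1w^T)$, with $w=(z-C^Tu)/\|Ce_1\|$. Hence $S=C'^{-1}C$ differs from $I$ only in its first row, and has at most two nonzero entries in each column.

Let $\sigma=\|C'\|_2$ and take an SVD $C'=\sigma U\Sigma V^T$. We can order it so that $\Sigma$ consists of blocks $(\cos\phi_i)I_2$, followed by a single $1$ if $n$ is odd. Thus $\Sigma=(J+J^T)/2$, where $J\in O_n$ is obtained by replacing each block with the rotation through $\phi_i$. With $W_1^T=UJV^T$ and $W_2^T=UJ^TV^T$,
$$C=C'S=\frac\sigma2W_1^TS+\frac\sigma2W_2^TS .$$

The tensors $\mathcal Y_i=\frac\sigma2\,\widehat{\mathcal Y}\times_3(W_i^TS)$ therefore sum to $\mathcal Y$. They lie in $V_{2r}(W_i)$ by Lemma 2.3(b). Finally, $\widehat{\mathcal Y}\times_3S=\mathcal Y\times_3C'^{-1}$, so
$$\|\mathcal Y_i\|_F\le\tfrac12\operatorname{cond}(C')\|\mathcal Y\|_F\le\tfrac12\operatorname{cond}(M)\|\mathcal Y\|_F.\qquad∎$$
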